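\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}

\title{Optimal Adaptive Procedure for Piecewise-Stationary Bandit:\\ From Lai--Robbins Regret to Minimax Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-armed bandit policy that guards against abrupt changes must explore more than a stationary environment requires. We determine how much protection a given amount of extra exploration can buy. For $K$ arms, $T$ steps and any $\gamma>0$, our procedure M-Probe wraps any anytime minimax-optimal stationary policy. It adds at most $\gamma T$ to that policy's regret on every stationary instance, and it has regret $O(K/\gamma+\sqrt{MKT})$ on every instance with $M$ stationary segments. It does not know $M$, needs no condition on the size or spacing of the changes, and loses no logarithmic factor. A lower bound matches this trade-off up to constants, from logarithmic exploration upward. In particular, logarithmic stationary regret is compatible with regret $O(T/\log T+\sqrt{MKT})$ under changes, so the lower bound of Garivier and Moulines is attained. For fixed $K$, one procedure can even attain the exact Lai--Robbins constant when nothing changes and have sublinear regret whenever $M=o(T)$.
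\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent chooses one of $K$ arms at each of $T$ steps and sees only the reward of that arm. When the reward distributions are fixed, the optimal regret grows like $\log T$, with a leading constant that is known exactly \cite{lai,burnetas}. When they change abruptly, so that the horizon splits into $M$ stationary segments, the worst-case regret is at least of order $\sqrt{MKT}$, provided $MK\le T$. An agent rarely knows in advance which situation it faces. It would like to keep the first guarantee and give up as little as possible of the second.

The M-UCB algorithm of Cao, Wen, Kveton and Xie \cite{cao} expresses this compromise through a parameter $\gamma$, the fraction of steps spent on uniform sampling. Their main theorem assumes that all segments are long and all changes are large. Its bound consists of the UCB regret on each segment, a sampling cost $\gamma T$, a term $3M$, and a detection cost that is at least
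\begin{equation}\label{eq:cao}
\frac{K\log T}{\gamma}\sum_{i=1}^{M-1}\frac1{\delta_i^{2}},
\end{equation}
where $\delta_i\le1$ is the largest shift of a mean at the $i$th change-point. Tuning $\gamma$ with knowledge of $M$ gives $O(\sqrt{MKT\log T})$ for changes of fixed size. Later algorithms reach this rate without the assumptions and without knowing $M$ \cite{adswitch}, but their exploration cost is of order at least $\sqrt T$ even when nothing changes.

Garivier and Moulines \cite{gm} showed that some compromise is unavoidable: logarithmic stationary regret forces regret $\Omega(T/\log T)$ under changes. The results above do not say whether logarithmic stationary regret permits any nontrivial worst-case guarantee under changes. Indeed, when $\gamma T=K\log T$, the cost \eqref{eq:cao} is at least $T$ as soon as there is one change. In this regime a single logarithmic factor separates sublinear regret from linear regret.

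We resolve this question and determine the whole trade-off. Let $\A$ be any policy whose regret after $n$ stationary steps is $O(\sqrt{Kn})$ for all $n$. Our procedure, M-Probe, uses $\A$ as a black box and guarantees
\[
\R(T)\le \R_\A(T)+\gamma T\quad\text{if }M=1,
\qquad
\R(T)=O\Big(\frac K\gamma+\sqrt{MKT}\Big)\quad\text{for every }M.
\]
The coefficient of $\R_\A(T)$ is exactly one. The detection cost $K/\gamma$ is paid once, however many changes occur, and involves neither $\log T$ nor the change sizes. With an asymptotically optimal $\A$, three choices of $\gamma$ give the following guarantees.

\begin{center}
\begin{tabular}{lll}
\toprule
Budget $\gamma T$ & Stationary regret & Regret with $M$ segments\\
\midrule
$Kb$, with $b=o(\log T)$ & asymptotically optimal & $O(T/b+\sqrt{MKT})$\\
$K\log T$ & logarithmic & $O(T/\log T+\sqrt{MKT})$\\
$\sqrt{KT}$ & $O(\sqrt{KT})$ & $O(\sqrt{MKT})$\\
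\bottomrule
\end{tabular}
\end{center}

To our knowledge, no earlier policy combines logarithmic stationary regret with sublinear regret under arbitrary abrupt changes. The last row also removes the factor $\sqrt{\log T}$ from the bounds of \cite{cao,adswitch}.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:setting} sets up the model and the detector, and Section~\ref{sec:alg} presents M-Probe. Section~\ref{sec:theory} states the upper and lower bounds and outlines the analysis. Complete proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

Passive methods forget old data at a preset rate. Examples are EXP3.S \cite{exp3}, with regret $O(\sqrt{MKT\log(KT)})$, and the discounted and sliding-window versions of UCB analyzed in \cite{gm}. They are tuned with $M$.

Active methods restart a stationary policy when a detector fires. CUSUM-UCB \cite{liu}, M-UCB \cite{cao}, GLR-klUCB \cite{besson} and the black-box framework DAL \cite{dal} feed their detectors by forced sampling. Their analyses require each segment to be long enough for the preceding change to be detected.

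A third group dispenses with this requirement and with knowledge of $M$, by launching checks at random times and on many scales. AdSwitch \cite{adswitch} has regret $O(\sqrt{MKT\log T})$, and MASTER \cite{master} obtains $\tilde O(\sqrt{MKT})$ from an optimistic black box. At the price of further logarithms, $M$ can be replaced by the number of best-arm switches or significant shifts \cite{abbasi,suk}. Recently, M.~Zhang \cite{mzhang} obtained the corresponding switching-regret bound against an oblivious adversary. We do not treat these finer counts or adversarial rewards. By \cite[Theorem 13]{gm}, no policy with the guarantees of this group can have logarithmic stationary regret.

The closest work concerns the trade-off itself. The theorem just cited shows that stationary regret $B$ forces regret $\Omega(T/B)$ with two change-points. X.~Zhang \cite{xzhang} proves matching upper and lower bounds for a family with noiseless rewards, disclosed initial means and one hidden improvement of known size. We allow noisy rewards, unknown means and any number of arbitrary changes. A trade-off of the same shape arises in a different problem, that of favoring one arm in a stationary bandit \cite{lattimore}.

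Several of our ingredients are borrowed. Randomly timed checks come from \cite{adswitch}. Splitting the regret around an optimistic reference level comes from \cite{master}. Doubling a rate when auxiliary learners outperform the main one appears in \cite{mzhang}. Our probes are one-sided sequential tests in the manner of Page \cite{page}, and running such tests intermittently is familiar from data-efficient detection \cite{banerjee}. Ranking by a running minimum is modeled on Weber's prevailing charge \cite{weber}. What we add is a detector whose false alarms are controlled through the busy periods of a queue, and a way to run it that leaves the regret of the base policy intact.

\section{Problem Formulation}\label{sec:setting}

\subsection{Piecewise-Stationary Bandit}

There are $K\ge2$ arms and $T\ge2$ steps, and the agent knows both numbers. Rewards $X_{k,t}\in[0,1]$ are independent, with means $\mu_{k,t}$. An instance, fixed in advance, specifies times $0=\nu_0<\nu_1<\dots<\nu_M=T$ and a distribution $f_k^i$ for arm $k$ on each segment $(\nu_{i-1},\nu_i]$. The change-points are $\nu_1,\dots,\nu_{M-1}$. A change-point $\nu$ is \emph{inside} an interval if the interval contains both $\nu$ and $\nu+1$. The instance is \emph{stationary} if $M=1$.

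At step $t$ the agent chooses an arm $A_t$, possibly at random, and observes $X_t=X_{A_t,t}$. It is told nothing about the instance.

\subsection{Regret Minimization}

Let $\mu_t^*=\max_k\mu_{k,t}$. The regret of step $t$ is $\mu_t^*-\mu_{A_t,t}\ge0$, and
\[
\R(T)=\E\sum_{t=1}^T(\mu_t^*-\mu_{A_t,t}).
\]
For a stationary instance $f$ with best mean $\mu^*$ and gaps $\Delta_k$, put
\[
c^*(f)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_{\inf}(f_k,\mu^*)}.
\]
Here $\mathcal K_{\inf}(f_k,\mu^*)$ is the infimum of $\mathrm{KL}(f_k,f')$ over distributions $f'$ on $[0,1]$ with mean above $\mu^*$. This is the optimal constant of \cite{lai,burnetas}. A sequence of policies, one for each horizon, is \emph{asymptotically optimal} if $\limsup_T\R(T)/\log T\le c^*(f)$ for every stationary $f$.

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. Powers of two are the numbers $1,2,4,\dots$

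\subsection{Sequential Change-Point Detection}

A test with a fixed sample size must be designed for one change size, and making each such test reliable costs a factor $\log T$. We use many cheap tests instead, none of which is reliable alone.

A \emph{probe} is attached to one arm. To \emph{serve} it is to pull that arm and record the reward for this probe only. If $S_i$ is the sum of its first $i$ rewards, its \emph{score} after $m$ services is
\[
\pi_0=1,\qquad \pi_m=\min\Big\{\pi_{m-1},\ \frac{S_m+1}{m}\Big\}.
\]
A probe is kept only while its score exceeds a reference level, and the probe with the highest score is served. The \emph{excess} of a step is the served probe's score, before the service, minus the reference level. It is zero if no probe is served.

Algorithm~\ref{alg:cd} looks for unusually many long runs of large excess. Its parameter $h$ determines the rate at which probes are created, and $\ell$ bounds the number of steps.

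\begin{algorithm}[ht]
\caption{Change detection: $\mathrm{CD}(h,\ell,a_1,\dots,a_r)$}\label{alg:cd}
\begin{algorithmic}[1]
\FORALL{powers of two $g\le h$}
\STATE For each power of two $n$ with $2g\le n\le g^2/K$, let $N_{g,n}(r)$ be the largest number of disjoint intervals of length $n$ in $\{1,\dots,r\}$ on which every $a_s$ exceeds $g/n$.
\STATE Return True if $\displaystyle\sum_n N_{g,n}(r)>\frac{2Kr}{gh}+24\Big(1+\Big(\frac{K\ell}{gh}\Big)^{3/4}\Big)$.
\ENDFOR
\STATE Return False.
\end{algorithmic}
\end{algorithm}

\section{M-Probe Algorithm}\label{sec:alg}

M-Probe is a sequence of calls to one routine, $\mathrm{Watch}(\ell,H)$. A call lasts at most $\ell$ steps, and $H\ge2\sqrt{K\ell}$ is, up to a constant, the regret it tolerates after a change. Within a call, steps are numbered from $1$, and \emph{epoch} $j\ge0$ consists of the steps $2^j\le t<2^{j+1}$. Let $\bar X_j$ be the average of all rewards received in epoch $j$, with $\bar X_{-1}=0$. Define
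\begin{equation}\label{eq:par}
\varphi=\frac{\sqrt{K\ell}}{H}\le\frac12,\qquad
w_j=H\Big(\frac{2^j}{\ell}\Big)^{1/4}\ge1,\qquad
\rho_j=\frac{w_j}{2^j},\qquad
U_j=\bar X_{j-1}+3\rho_j .
\end{equation}
The number $U_j$ is the reference level of epoch $j$.

\begin{algorithm}[ht]
\caption{$\mathrm{Watch}(\ell,H)$}\label{alg:watch}
\begin{algorithmic}[1]
\STATE Start a fresh copy of the base policy $\A$. Set $h\leftarrow H$ and begin the first \emph{stage}.
\FOR{$t=1,\dots,\ell$}
\STATE Set $j\leftarrow\lfloor\log_2t\rfloor$. If $t=2^j$, delete all probes.
\STATE With probability $q=\min\{1,K/(128h)\}$, create a probe on a uniformly random arm.
\STATE Delete every probe whose score is at most $U_j$.
\STATE If a probe remains, serve one with the highest score. Otherwise let $\A$ play one step.
\STATE \emph{Drift test:} return Alarm if $\big|\sum_{s=2^j}^t(X_s-\bar X_{j-1})\big|>w_j$.
\STATE \emph{Load test:} return Alarm if more than $\varphi2^j$ steps of epoch $j$ have served probes.
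\IF{$\mathrm{CD}(h,\ell,\text{excesses of the current stage})$ is True}
\STATE \emph{Warning:} end the stage, delete all probes and set $h\leftarrow h/2$.
\STATE Return Alarm if $h<\sqrt{K\ell}$. Otherwise a new stage begins at the next step.
\ENDIF
\ENDFOR
\STATE Return Done.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{M-Probe (stopped after $T$ steps in total)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T$, $K$, a base policy $\A$ with constant $\kappa$ (Assumption~\ref{assu}), and $H_0$
\STATE Run $\mathrm{Watch}(T,H_0)$.
\STATE Let $\ell$ be the smallest power of two that is at least $T$.
\WHILE{steps remain}
\STATE Run $\mathrm{Watch}(\ell,3000\kappa\sqrt{K\ell})$. Halve $\ell$ on Alarm and double it on Done.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The base policy sees only the rewards of its own steps and is paused during the others. The drift test compares sample means, as M-UCB does, and keeps the collected reward close to the reference level. The probes look for arms above that level. The load test limits the damage when the level happens to be too low. A warning doubles the probing rate but does not restart the base policy, so a false warning is cheap. After the first alarm, the loop in Algorithm~\ref{alg:main} adjusts $\ell$ to the frequency of the changes.

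\section{Optimality of M-Probe}\label{sec:theory}

Our only assumption concerns the base policy.

\begin{assu}\label{assu}
For a known $\kappa\ge1$, the regret of $\A$ satisfies $\R_\A(n)\le\kappa\sqrt{Kn}$ on every stationary instance and for every $n\le T$.
\end{assu}

For example, the anytime version of KL-UCB-switch \cite[Theorems 3 and 4]{klswitch} satisfies
\begin{equation}\label{eq:kl}
\R_\A(n)\le K-1+44\sqrt{Kn}
\qquad\text{and}\qquad
\R_\A(n)\le c^*(f)\log n+O_f\big((\log n)^{6/7}\big)
\end{equation}
on every stationary instance $f$ with rewards in $[0,1]$. Since also $\R_\A(n)\le n$, it meets the assumption with $\kappa=45$.

\begin{theorem}\label{thm:main}
There are universal constants $C$ and $C'$ with the following property. Under Assumption~\ref{assu}, fix $\gamma>0$ and run M-Probe with $H_0=3000\kappa\sqrt{KT}+C'\kappa^2K/\gamma$. Then on every stationary instance,
\begin{equation}\label{eq:stat}
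\R(T)\le\R_\A(T)+\gamma T,
\end{equation}
and for every $M$ and every instance with $M$ segments,
\begin{equation}\label{eq:dyn}
\R(T)\le C\Big(\frac{\kappa^2K}{\gamma}+\kappa\sqrt{MKT}\Big).
\end{equation}
\end{theorem}

The first term of \eqref{eq:dyn} is the price of discovering that the environment is not stationary. The second is the price of tracking it. Taking $\gamma=Kb/T$ and using \eqref{eq:kl} gives the table in the introduction.

\begin{corollary}\label{cor:b}
For every $b>0$, M-Probe with KL-UCB-switch has regret at most
\[
c^*(f)\log T+O_f\big((\log T)^{6/7}\big)+Kb
\]
on each stationary instance $f$, and regret $\lesssim T/b+\sqrt{MKT}$ on every instance with $M$ segments.
\end{corollary}

\begin{remark}[Comparison with M-UCB]
One may also take $\A$ to be UCB1 \cite{ucb}, for which $\kappa\lesssim\sqrt{\log T}$. Then \eqref{eq:stat} recovers the bound of \cite[Theorem 1]{cao} for $M=1$. For $M\ge2$, the AM--GM inequality shows that the right side of \eqref{eq:dyn} is $\lesssim\gamma T+(M-1)K\log T/\gamma$. Thus our bound is never worse than theirs by more than a universal factor, for any $\gamma$ and any instance that they cover.
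\end{remark}

For the converse, let $f^\circ$ be the stationary Bernoulli instance with means $(1/2,1/4,\dots,1/4)$. The next theorem combines a $K$-armed form of the argument of \cite{gm} with the known minimax lower bound \cite{exp3,zhou}.

\begin{theorem}\label{thm:lower}
Suppose that a policy has expected regret at most $B>0$ during the last $\lceil T/2\rceil$ steps on $f^\circ$. Then some instance with two segments gives it regret at least
\begin{equation}\label{eq:lower}
\frac18\Big\lfloor\min\Big\{\frac T2,\frac{KT}{64B}\Big\}\Big\rfloor .
\end{equation}
For each $2\le M\le T$, some instance with at most $M$ segments gives it regret $\gtrsim\min\{T,KT/B+\sqrt{MKT}\}$.
\end{theorem}

Let $B$ be at least twice the regret of KL-UCB-switch on $f^\circ$, which is $O(\log T)$ for fixed $K$. Apply Theorem~\ref{thm:main} with $\gamma=B/(2T)$. It follows that, among policies with regret at most $B$ on $f^\circ$, the best worst-case regret with at most $M\ge2$ segments is
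\[
\Theta\Big(\min\Big\{T,\ \frac{KT}{B}+\sqrt{MKT}\Big\}\Big).
\]
M-Probe attains this for all $M$ at once, without being told $f^\circ$. The price of the exact asymptotic constant can also be identified.

\begin{corollary}\label{cor:exact}
Fix $K$ and a positive sequence $(r_T)$.
\begin{enumerate}
\item[(a)] An asymptotically optimal sequence of policies with worst-case two-segment regret $O(r_T)$ exists if and only if $r_T\log T/T\to\infty$. In that case it can be chosen to have regret $\lesssim r_T+\sqrt{MKT}$ for every $M$.
\item[(b)] A policy that does not know $T$ and has regret $O(\log T)$ on $f^\circ$ has worst-case two-segment regret $\Omega(T)$ along an infinite sequence of horizons.
\end{enumerate}
\end{corollary}

Part (b) shows that knowledge of $T$, which M-UCB also uses, cannot be dropped in the logarithmic regime. Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact} are proved in Appendix~\ref{app:lower}.

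\subsection{Proof Outline of Theorem~\ref{thm:main}}

The proof rests on five lemmas, all proved in Appendix~\ref{app:upper}. Statements about a call or a stage are conditional on the history at its start, and they allow it to be cut short by the horizon. We begin with a single probe.

\begin{lemma}[Cost, survival and lifetime of a probe]\label{lem:probe}
\leavevmode
\begin{enumerate}
\item[(a)] A probe served $m$ times in epoch $j$ satisfies $mU_j-S_m\le2$.
\end{enumerate}
Now compute the scores from an infinite i.i.d.\ sequence of rewards in $[0,1]$ with mean $\mu$.
\begin{enumerate}
\item[(b)] If $0<\epsilon\le1$, then $\P(\pi_m>\mu-\epsilon/2\text{ for all }m)\ge\epsilon/2$.
\item[(c)] If $0<\epsilon\le1/2$ and $v\ge\mu+\epsilon$, then $L=\min\{m\ge0:\pi_m\le v\}$ satisfies $\E e^{2\epsilon^2L}\le1+128\epsilon$.
\end{enumerate}
\end{lemma}

\begin{remark}
Suppose an arm rises $\epsilon$ above the reference level. By (b), a probe on it that survives is created after $O(h/\epsilon)$ steps on average. The wait costs $O(h)$, whatever $\epsilon$ is. This is why no change size enters the algorithm or the bound.
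\end{remark}

The next two lemmas concern stationary instances.

\begin{lemma}[Probability of a false warning]\label{lem:warn}
On a stationary instance, the following event has probability at most $1/4$: a given stage ends with a warning, and the reference level is at least $\mu^*$ at all of its steps.
\end{lemma}

\begin{lemma}[Alarms and probing cost in the stationary scenario]\label{lem:stat}
On a stationary instance, $\mathrm{Watch}(\ell,H)$ returns Alarm with probability at most $750\kappa\sqrt{K\ell}/H$. The steps at which it serves probes have expected total regret at most $750\kappa K\ell/H$.
\end{lemma}

We then bound the regret of a call on an arbitrary instance.

\begin{lemma}[Regret before an alarm]\label{lem:power}
Let $c$ be the number of change-points inside the interval actually played by a call $\mathrm{Watch}(\ell,H)$. For every $u\ge1$, the expected regret of the call is
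\[
\lesssim H+\frac{K\ell}{u}+u\,\E c .
\]
\end{lemma}

\begin{remark}
Individual changes may well go unnoticed. A short stretch that costs $g$ leaves a run in the detector only with probability of order $g/h$. The detector counts such runs across stretches, so many small losses eventually cause a warning. The parameter $u$ belongs to the analysis only.
\end{remark}

\begin{lemma}[Regret after the first alarm]\label{lem:loop}
The loop in Algorithm~\ref{alg:main} has expected regret at most $C_1\kappa\sqrt{MKT}$ given the history at its start, where $C_1$ is universal.
\end{lemma}

Lemmas~\ref{lem:power} and~\ref{lem:loop} give \eqref{eq:dyn}. On a stationary instance, the loop is entered with probability $O(\kappa\sqrt{KT}/H_0)$ and then costs $O(\kappa\sqrt{KT})$. Together with the probing cost, this adds $O(\kappa^2KT/H_0)$ to the regret of $\A$, which gives \eqref{eq:stat}.

\section{Conclusion}

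An extra stationary regret of $B$ buys regret $O(KT/B+\sqrt{MKT})$ under any number of abrupt changes. This is optimal for all $B$ from logarithmic order upward, and even asymptotic optimality is compatible with sublinear regret under changes. Our results are theoretical: the constants are large, and we have not evaluated M-Probe numerically. We leave open whether the same trade-off holds when $M$ counts only significant shifts, or when the rewards are adversarial.

\appendix
\section{Detailed Proofs of Theorem~\ref{thm:main}}\label{app:upper}

We realize the interaction as follows, which does not alter its law. Each step carries an independent \emph{mark}. The mark consists of a uniform variable $V\in[0,1]$, a uniform arm $k$, and, for each segment $i$, an infinite i.i.d.\ tape with law $f_k^i$. A probe is created at that step if $V\le q$, and it is attached to arm $k$. When served during segment $i$, it reads the next entry of its $i$th tape. We extend the marks to an infinite i.i.d.\ sequence. Each copy of $\A$ has its own random seed and its own reward tapes.

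We use three consequences of this construction.
\begin{itemize}
\item The marks from step $t$ onward are independent of the observed history before step $t$.
\item The variable $X_t-\mu_{A_t,t}$ has mean zero given the observed history and the decision at step $t$. We may therefore exchange $X_t$ and $\mu_{A_t,t}$ in expected sums over steps that are selected before their rewards are seen.
\item On a stationary instance, the steps played by a copy of $\A$ form an initial part of an uninterrupted run of $\A$. Any random subset of its first $n\le T$ steps thus has expected regret at most $\R_\A(n)$.
\end{itemize}
Sums over epochs range over the $j\ge0$ with $2^j\le\ell$.

\subsection{Proof of Lemma~\ref{lem:probe}}

(a) Let $m\ge1$. Before its last service the probe had $U_j<\pi_{m-1}\le1$. Hence $(m-1)U_j\le S_{m-1}+1$, and so $mU_j\le S_m+2$.

For the other parts we use Hoeffding's lemma, $\E e^{\theta(X-\mu)}\le e^{\theta^2/8}$.

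(b) Put $v=\mu-\epsilon/2<1$. The process $\exp(-4\epsilon(S_m-vm))$ is a supermartingale starting at $1$. If some score is at most $v$, then $S_m-vm\le-1$ for some $m$. By Ville's inequality this has probability at most $e^{-4\epsilon}\le1-\epsilon/2$.

(c) If $v\ge1$, then $L=0$. Otherwise $S_m-vm\ge-2$ for all $m\le L$, and $\exp(4\epsilon(S_m-vm)+2\epsilon^2m)$ is a supermartingale starting at $1$. Stop it at $L\wedge m$ and let $m\to\infty$ to obtain $\E e^{2\epsilon^2L}\le e^{8\epsilon}$. By convexity, $e^{8\epsilon}\le1+2(e^4-1)\epsilon\le1+128\epsilon$ on $[0,1/2]$. \qed

\subsection{Proof of Lemma~\ref{lem:warn}}

Let the stage have parameter $h$, and number the steps $r=1,2,\dots$ from its start. No probe is present initially. Fix a pair $(g,n)$ used by Algorithm~\ref{alg:cd}, and put $\epsilon=g/n$ and $v=\mu^*+\epsilon$. Then $K/h\le K/g\le\epsilon\le1/2$.

\paragraph{Comparison with a queue.}
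Set $\omega_r=0$ if the mark of step $r$ has $V>q$. Otherwise let $\omega_r$ be the lifetime $L$ of Lemma~\ref{lem:probe}(c), computed from the tape of that mark. The $\omega_r$ are i.i.d., and
\begin{equation}\label{eq:mgf}
\E e^{2\epsilon^2\omega_r}\le1+128q\epsilon\le1+K\epsilon/h\le e^{\epsilon^2}.
\end{equation}
Define $Q_0=0$ and $Q_r=(Q_{r-1}-1)_++\omega_r$.

Let $Q_r'$ be the sum of $(L-m)_+$ over the probes present just before the pull at step $r$, where $m$ is the number of times the probe has been served. A probe has score above $v$ exactly when $m<L$. If $Q_r'>0$, the served probe has score above $v$, so the service reduces the sum by one. Deletions cannot increase the sum. By induction, $Q'_r\le Q_r$ throughout the stage. In particular, at a step whose reference level is at least $\mu^*$, an excess above $\epsilon$ implies $Q_r>0$.

\paragraph{Busy periods.}
Cut the positive integers after each $r\ge1$ with $Q_r=0$. Each resulting cycle consists of $D\ge0$ steps with $Q_r>0$, followed by one step with $Q_r=0$. In the first cycle, $Q_r$ equals
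\[
\tilde Q_r=\omega_1+\dots+\omega_r-(r-1)\qquad\text{for }1\le r\le D+1.
\]
By \eqref{eq:mgf}, the process $\exp(2\epsilon^2\tilde Q_r+\epsilon^2(r-1))$, $r\ge1$, is a supermartingale. Stop it at $(D+1)\wedge r$, where $\tilde Q\ge0$, and let $r\to\infty$. This gives
\[
\E e^{\epsilon^2D}\le\E e^{2\epsilon^2\omega_1}\le1+K\epsilon/h .
\]
The cycles are therefore finite and i.i.d.

Put $Z=\lfloor D/n\rfloor$ and $y=\epsilon^2n=g\epsilon$. Since $e^{\epsilon^2D}-1\ge(yZ)^3/6$ and $Z$ is a nonnegative integer,
\begin{equation}\label{eq:Z}
\E Z\le\E Z^2\le\frac{6K\epsilon}{hy^3}=\frac{6K}{ghy^2}.
\end{equation}
Let $Z_1,Z_2,\dots$ be the values of $Z$ in successive cycles. The first $r$ steps meet at most $r$ cycles. Hence $N_{g,n}(r)\le Z_1+\dots+Z_r$ as long as the reference level has been at least $\mu^*$.

\paragraph{Summing over scales.}
Put $x=K\ell/(gh)$ and $\xi_{g,n}=\max_{r\le\ell}|\sum_{i\le r}(Z_i-\E Z)|$. Doob's inequality and \eqref{eq:Z} give $\|\xi_{g,n}\|_2\le2\sqrt{6x}/y$.

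For fixed $g$, the numbers $y=g^2/n$ are distinct powers of two, each at least $K\ge2$. Thus $\sum_ny^{-1}\le1$ and $\sum_ny^{-2}\le1/3$. Minkowski's inequality yields $\E(\sum_n\xi_{g,n})^2\le24x$. Moreover, as long as the reference level has been at least $\mu^*$,
\[
\sum_nN_{g,n}(r)\le\frac{2Kr}{gh}+\sum_n\xi_{g,n}.
\]
The event in the lemma therefore requires $\sum_n\xi_{g,n}>24(1+x^{3/4})$ for some $g$. For one $g$, Markov's inequality bounds the probability of this by
\[
\frac{x}{24(1+x^{3/4})^2}\le\frac{\min\{x,x^{-1/2}\}}{24}.
\]
As $g$ varies, $x$ runs through a geometric progression of ratio $2$. The total is at most $\big(2+(1-2^{-1/2})^{-1}\big)/24<1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}

For epoch $j$, let $\beta_j$ be the number of probes created and $\lambda_j$ the number of steps that serve probes. Let $\Gamma_j$ be the expected regret of those steps, and $p_j$ the probability of an alarm in the epoch. Define
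\[
Y_j=\max_t\Big|\sum_{s=2^j}^t(X_s-\mu^*)\Big|,
\]
where $t$ ranges over the steps of epoch $j$ that are played. The random variables are zero for epochs that are not reached, and $Y_{-1}=0$.

\paragraph{The cost of probing.}
Write $\mu^*-X_t=(U_j-X_t)+(\mu^*-U_j)$. A probe lives in a single epoch, so by Lemma~\ref{lem:probe}(a) the first terms sum to at most $2\beta_j$ over the probe steps of epoch $j$. The load test gives $\lambda_j\le\varphi2^j+\I\{\text{alarm in epoch }j\}$. If epoch $j$ is reached, then
\[
(\mu^*-U_j)_+\le\min\{1,Y_{j-1}/2^{j-1}\}.
\]
For $j=0$ this holds because $U_0\ge3$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_j\le2\E\beta_j+2\varphi\,\E Y_{j-1}+p_j .
\end{equation}

\paragraph{The reference level.}
Every stage has $h\ge\sqrt{K\ell}$, so $\E\beta_j\le2^j\sqrt{K/\ell}\le\sqrt{K2^j}$. The steps of $\A$ in epoch $j$ have expected regret at most $\kappa\sqrt{K2^{j+1}}$. By Doob's inequality, the partial sums of $X_s-\mu_{A_s,s}$ in the epoch have expected maximal absolute value at most $\sqrt{2^j}$. Using \eqref{eq:Gamma} and $2\varphi\le1$, we obtain
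\[
\E Y_j\le\kappa\sqrt{K2^{j+1}}+\Gamma_j+\sqrt{2^j}\le6\kappa\sqrt{K2^j}+\E Y_{j-1}.
\]
Summing this recursion gives
\begin{equation}\label{eq:Y}
\E Y_j\le21\kappa\sqrt{K2^j}.
\end{equation}
Let $G$ be the event that $Y_j\le w_j/4$ for all $j$. By Markov's inequality,
\begin{equation}\label{eq:G}
\P(G^c)\le84\kappa\varphi\sum_j(2^j/\ell)^{1/4}\le530\kappa\varphi .
\end{equation}
On $G$, every reached epoch $j\ge1$ has $|\bar X_{j-1}-\mu^*|\le w_{j-1}/2^{j+1}\le\rho_j/2$. Its drift statistic is then at most $w_j/4+w_j/2$, so the drift test does not fire. It also has $U_j\ge\mu^*+\rho_j$. Both conclusions hold for $j=0$ as well, since $\rho_0=w_0\ge1$.

\paragraph{Warnings.}
Let $W$ be the number of warnings. On $G\cap\{W\ge i\}$, the event of Lemma~\ref{lem:warn} occurs in each of the first $i$ stages. Conditioning successively on their starts gives $\P(G,W\ge i)\le4^{-i}$. An alarm caused by a warning requires $2^{-W}<\varphi$. The probability that this occurs together with $G$ is thus at most $\varphi^2$.

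The largest creation probability used in the call is at most $\frac{K}{128H}\min\{2^W,1/\varphi\}$. Since $\E[2^W\I_G]\le2$, its expectation is at most $\frac K{128H}(2+530\kappa)$ by \eqref{eq:G}. Hence
\begin{equation}\label{eq:beta}
\E\beta_j\le5\kappa K2^j/H .
\end{equation}

\paragraph{The load test.}
Let $F_j$ be the event that epoch $j$ is reached with $U_j\ge\mu^*+\rho_j$. It is determined before the epoch starts. On $F_j$, each term $U_j-X_t$ has conditional mean at least $\rho_j$. Lemma~\ref{lem:probe}(a) then gives $\rho_j\E[\lambda_j\I_{F_j}]\le2\E\beta_j$. By \eqref{eq:beta} and \eqref{eq:par},
\[
\sum_j\P(F_j,\ \lambda_j>\varphi2^j)\le\sum_j\frac{10\kappa K}{H\varphi\rho_j}
=10\kappa\varphi\sum_j(2^j/\ell)^{3/4}\le25\kappa\varphi .
\]

Adding the contributions of $G^c$, the warnings and the load test gives $\sum_jp_j\le556\kappa\varphi$, which proves the first claim. For the second, sum \eqref{eq:Gamma} using \eqref{eq:Y} and \eqref{eq:beta}:
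\[
\sum_j\Gamma_j\le\frac{20\kappa K\ell}{H}+147\kappa\varphi\sqrt{K\ell}+556\kappa\varphi\le\frac{750\kappa K\ell}{H}.
\]
The last step uses $\varphi\le\varphi\sqrt{K\ell}=K\ell/H$. \qed

\subsection{Proof of Lemma~\ref{lem:power}}

\paragraph{Consequences of the drift test.}
If epoch $j+1$ is reached, then $\bar X_j\le\bar X_{j-1}+\rho_j$. Since $\rho_{j+1}=2^{-3/4}\rho_j$,
\[
U_{j+1}-U_j\le(1+3\cdot2^{-3/4}-3)\rho_j<0 .
\]
So the reference level never increases during a call.

The drift test has passed at every played step of an epoch except possibly the last. The sum of $U_j-X_t$ over the played steps of epoch $j$ is therefore at most $3w_j+w_j+1\le5w_j$. Also $\sum_jw_j\le7H$. For a step $t$ in epoch $j$, put $\epsilon_t=(\mu_t^*-U_j)_+\le1$. The expected regret of the call is then at most
\begin{equation}\label{eq:split}
35H+\E\sum_t\epsilon_t .
\end{equation}

\paragraph{One stage.}
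Condition on the history at the start of a stage with parameter $h$. Let $\tau$ be its length and $c'$ the number of change-points inside it. Let $g$ be the largest power of two not exceeding $\min\{u,h\}$.

Take the steps from the start of the stage to the planned end of the call, and cut them at all change-points and epoch boundaries. We call the resulting intervals \emph{pieces}, and consider only those that the stage enters. On a piece $P$, the value $\epsilon_t=\epsilon_P$ is constant and is determined by the history before $P$.

Pieces with $\epsilon_P\le4K/g$ contribute at most $4K\tau/g$ to $\sum_t\epsilon_t$. For every other piece, let $n_P$ be the power of two with
\[
2g\le n_P\epsilon_P<4g .
\]
Then $2g\le n_P\le g^2/K$, so Algorithm~\ref{alg:cd} uses the pair $(g,n_P)$. Call such a piece \emph{short} if $|P|<2n_P$, and \emph{long} otherwise.

\paragraph{Short pieces.}
A short piece has $|P|\epsilon_P<8g$. Within one segment, all entered pieces except the first and the last are complete, consecutive epochs. Along these, $|P|$ doubles and $\epsilon_P$ does not decrease. The short ones among them thus contribute at most $16g$. Including the first and last pieces gives at most $32g$ per segment, and $32g(c'+1)$ in the stage.

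\paragraph{Long pieces.}
Divide a long piece, from the left, into \emph{trials} of $2n_P$ steps, leaving a remainder shorter than $2n_P$. The stage plays at most $4n_P$ steps of $P$ for each trial that it begins in $P$. If it begins $\Lambda$ trials in total, the long pieces contribute at most $16g\Lambda$.

Fix an optimal arm for each segment. Call a trial \emph{successful} if some mark in its first half has the following three properties:
\begin{itemize}
\item $V\le q$, where $q$ is the creation probability of this stage;
\item its arm is the fixed optimal arm of the current segment;
\item its tape for this segment keeps all scores above $\mu_t^*-\epsilon_P/2$.
\end{itemize}
This definition refers only to marks, so it applies even if the stage ends during the trial. Trials exist only if $h\ge g>4K$, and then $q=K/(128h)$. By Lemma~\ref{lem:probe}(b), each mark has the three properties with probability at least $\epsilon_P/(256h)$. Given the history before the trial, the success probability is therefore at least
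\[
1-\exp\Big(-\frac{n_P\epsilon_P}{256h}\Big)\ge1-\exp\Big(-\frac g{128h}\Big)\ge\frac g{256h}.
\]
Whether a trial begins at a given step is determined by the history before that step. Summing over steps, the number $\Lambda^+$ of successful trials begun in the stage satisfies
\begin{equation}\label{eq:succ}
\E\Lambda^+\ge\frac g{256h}\,\E\Lambda .
\end{equation}

Suppose that a successful trial in epoch $j$ is played in full within the stage. Its successful mark creates a probe whose score stays above $U_j+\epsilon_P/2$ during the trial. That probe is not deleted before the trial ends. Since the highest score is served, the excess is above $\epsilon_P/2\ge g/n_P$ throughout the second half of the trial.

These second halves are disjoint. Every trial begun in the stage, except possibly the last, is completed within its first $\tau-1$ steps. Algorithm~\ref{alg:cd} returned False at all of those steps. Hence
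\[
\Lambda^+\le1+\frac{2K\tau}{gh}+24\Big(1+\Big(\frac{K\ell}{gh}\Big)^{3/4}\Big).
\]
Combine this with \eqref{eq:succ} and the bounds for the other pieces. Using $g\le h$, we get
\begin{equation}\label{eq:stage}
\E\sum_{t\in\text{stage}}\epsilon_t\lesssim h+h^{1/4}\Big(\frac{K\ell}{g}\Big)^{3/4}+\frac Kg\,\E\tau+g\,\E c' .
\end{equation}

\paragraph{Summing over stages.}
The bound \eqref{eq:stage} remains valid with $u$ in place of $g$. If $u\le h$, this holds because $u/2<g\le u$. If $u>h$, then $h/2<g\le u$ and $K\ell\le h^2$, so the two middle terms of \eqref{eq:stage} are $\lesssim h$.

The successive values of $h$ are $H,H/2,H/4,\dots$. The stage lengths sum to at most $\ell$, and the counts $c'$ sum to at most $c$. Therefore
\[
\E\sum_t\epsilon_t\lesssim H+H^{1/4}\Big(\frac{K\ell}u\Big)^{3/4}+\frac{K\ell}u+u\,\E c .
\]
The second term is at most $H+K\ell/u$, and \eqref{eq:split} completes the proof. \qed

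\subsection{Proof of Lemma~\ref{lem:loop}}

A call with $\ell=1$ cannot return Alarm, because it serves no probe and its drift statistic is at most $1\le w_0$. So $\ell$ is always a power of two.

Let the loop make $J\le T$ calls, with parameters $\ell_1,\dots,\ell_J$. Among the first $J-1$ calls, let $\mathcal U$ be the set of those returning Done and $\mathcal D$ the set of those returning Alarm. A call with parameter $\ell_1\ge T$ cannot belong to $\mathcal U$, so $\ell_i\le\ell_1$ for all $i$. It follows that $|\mathcal U|\le|\mathcal D|$ and $J\le1+2|\mathcal D|$.

At most $M-1$ calls have a change-point inside them. Until it crosses a change-point, a call has the same law as on the stationary instance given by its initial segment. By Lemma~\ref{lem:stat}, it returns Alarm before crossing one with conditional probability at most $750/3000=1/4$. Hence $\E|\mathcal D|\le M-1+\E J/4$, which gives
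\[
\E J\le4M .
\]

The calls in $\mathcal U$ are played in full, so $\sum_{i\in\mathcal U}\ell_i\le T$. Telescoping the updates of $\ell$ gives
\[
\ell_J+\frac12\sum_{i\in\mathcal D}\ell_i=\ell_1+\sum_{i\in\mathcal U}\ell_i\le3T .
\]
Thus $\sum_{i\le J}\ell_i\le7T$.

Apply Lemma~\ref{lem:power} to every call with the same $u=\sqrt{KT/M}\ge1$. By the Cauchy--Schwarz and Jensen inequalities, the expected regret of the loop is
\[
\lesssim\E\sum_{i\le J}\Big(\kappa\sqrt{K\ell_i}+\frac{K\ell_i}u\Big)+uM
\le\kappa\sqrt{7KT\,\E J}+\frac{7KT}u+uM\lesssim\kappa\sqrt{MKT}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $C'=750(1+C_1)$. There is no circularity, because the loop does not use $H_0$.

On a stationary instance, the steps of $\A$ in the first call have expected regret at most $\R_\A(T)$. The loop is entered only if that call returns Alarm. Lemmas~\ref{lem:stat} and~\ref{lem:loop} give
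\begin{align*}
\R(T)&\le\R_\A(T)+\frac{750\kappa KT}{H_0}+\frac{750\kappa\sqrt{KT}}{H_0}\cdot C_1\kappa\sqrt{KT}\\
&\le\R_\A(T)+\frac{C'\kappa^2KT}{H_0}\le\R_\A(T)+\gamma T .
\end{align*}

On an instance with $M$ segments, Lemma~\ref{lem:power} with $u=\sqrt{KT/M}$ bounds the expected regret of the first call by $O(H_0+\sqrt{MKT})$. Adding Lemma~\ref{lem:loop} and substituting $H_0$ proves \eqref{eq:dyn}. \qed

\section{Detailed Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n=\lfloor\min\{T/2,KT/(64B)\}\rfloor$. To prove \eqref{eq:lower} we may assume $n\ge1$. The last $\lceil T/2\rceil$ steps contain at least $T/(4n)$ disjoint windows of length $n$. So there are at least $(K-1)T/(4n)\ge8B$ pairs consisting of a window and an arm $k\ge2$. On $f^\circ$, these arms are pulled at most $4B$ times in expectation during those steps. Hence, for some pair, arm $k$ is not pulled in the window with probability at least $1/2$.

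Raise the mean of arm $k$ to $3/4$ from the start of that window onward. The two instances can be coupled to give identical histories until arm $k$ is next pulled. On the new instance, with probability at least $1/2$, the policy therefore loses at least $1/4$ at each of the $n$ steps of the window. This proves \eqref{eq:lower}.

For the second claim we use the construction proving \cite[Theorem 5.1]{exp3}. For each $m\ge1$, it gives a prior on stationary Bernoulli instances under which every policy has expected $m$-step regret $\gtrsim\min\{m,\sqrt{Km}\}$. Split the horizon into $M$ intervals of length at least $\lfloor T/M\rfloor\ge T/(2M)$, and draw an independent instance from the corresponding prior on each. Earlier observations are independent of the current draw, so the bounds add. Some instance thus has regret $\gtrsim\min\{T,\sqrt{MKT}\}$. This minimum is at least $1$, so it absorbs the rounding in \eqref{eq:lower}. Taking the worse of the two instances proves the claim. \qed

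\subsection{Proof of Corollary~\ref{cor:exact}}

(a) If $r_T\log T/T\to\infty$, apply Corollary~\ref{cor:b} with $b=T/r_T=o(\log T)$, and note that $\sqrt T=O(r_T)$.

Conversely, take an asymptotically optimal sequence of policies. We apply the change-of-measure argument of \cite{lai,burnetas} to the first $m=\lfloor T/2\rfloor$ steps. Fix $k\ge2$, and let $N$ be the number of pulls of arm $k$ in these steps. Obtain $f'$ from $f^\circ$ by giving arm $k$ a distribution $f_k'$ with mean above $1/2$ and $\mathrm{KL}(f_k^\circ,f_k')<\infty$. The Bretagnolle--Huber inequality and the chain rule give
\[
\P_{f^\circ}(N\ge m/2)+\P_{f'}(N<m/2)\ge\tfrac12\exp\big(-\E_{f^\circ}[N]\,\mathrm{KL}(f_k^\circ,f_k')\big).
\]
The regret is $O(\log T)$ on both instances, so the left side is $O(\log T/T)$. Taking logarithms and then optimizing over $f_k'$ yields
\[
\liminf_T\frac{\E_{f^\circ}N}{\log T}\ge\frac1{\mathcal K_{\inf}(f_k^\circ,1/2)} .
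\]
Summing over $k$, the first $m$ steps already cost $(c^*(f^\circ)-o(1))\log T$ on $f^\circ$. By asymptotic optimality, the remaining steps cost $B_T=o(\log T)$. Now \eqref{eq:lower} with $B=B_T+K$ shows that the worst-case two-segment regret, divided by $T/\log T$, tends to infinity.

(b) On $f^\circ$, the regret up to time $2^i$ is $O(i)$. There is therefore a constant $B$ such that, for infinitely many $i$, the regret during $(2^{i-1},2^i]$ is at most $B$. For these $i$, apply \eqref{eq:lower} with $T=2^i$. \qed

\end{document}
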